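\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{assume}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator*{\minimize}{minimize}

\title{The Price of Weight Coupling in Unfolded ISTA:\\
Optimal Convergence Rates with Bounded Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Unfolded ISTA (LISTA) recovers sparse vectors at a linear rate in its depth. If
its weights are bounded and its layer outputs converge, its two weight matrices
must become coupled, and this coupling is now commonly built into the
architecture. We determine what it costs. Fix an incoherent dictionary and a
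sufficiently large bound on the weight norms. We prove that the best worst-case
error of a $K$-layer network is $\exp(-\Theta(K))$ with coupling and
$\exp(-\Theta(K^2))$ without it. The same two rates hold for the expected
training loss. The linear lower bound allows false positives and support
selection, and it extends to every bounded network whose layer outputs converge.
The faster rate is attained by the original architecture, with no extra width,
biases or input-dependent parameters, and it is stable under measurement noise.
For sparsity $s$, it holds for every dictionary of rank at least nine in which
any $2s$ columns are independent. In any network attaining it, a constant
fraction of the hidden layers fail to be estimates of the signal.
\end{abstract}

\section{Introduction}

We study the recovery of a sparse vector $x^\ast\in\R^n$ from
\begin{equation}
\label{eq:model}
b=Ax^\ast+\varepsilon,
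\end{equation}
where $A\in\R^{m\times n}$ has $m<n$ and columns of unit $\ell_2$ norm, and
$\varepsilon$ is noise. Gregor and LeCun~\cite{gregor} turned the iterative
shrinkage thresholding algorithm (ISTA) into a feed-forward network, Learned
ISTA (LISTA). We use it in the form analyzed in~\cite{chen}:
\begin{equation}
\label{eq:lista}
x^0=0,\qquad x^{k+1}=\eta_{\theta^k}\big(W_1^kb+W_2^kx^k\big),\quad k=0,1,\dots,K-1.
\end{equation}
Here $x^k\in\R^n$, each $\theta^k\ge0$ is a scalar, and
$\eta_\theta(v)=\sign(v)\max(0,|v|-\theta)$ acts entrywise. The parameters
$\Theta=\{(W_1^k,W_2^k,\theta^k)\}_{k=0}^{K-1}$ are fitted to a distribution of
signals by solving
\begin{equation}
\label{eq:train}
\minimize_\Theta\ \mathbb{E}\,\|x^K-x^\ast\|_2^2 .
\end{equation}

Two theorems of Chen, Liu, Wang and Yin~\cite{chen} underlie much of the theory
of this network. The first says that if the matrices $W_2^k$ are bounded and
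$x^k\to x^\ast$ uniformly over bounded sparse signals, then
$W_2^k-(I-W_1^kA)\to0$. This led them to impose the \emph{weight coupling}
\begin{equation}
\label{eq:cp}
W_2^k=I-W_1^kA
\end{equation}
in every layer. The second says that, for an incoherent dictionary, some coupled
network has error $O(e^{-cK})$.

Together these results suggest that (\ref{eq:cp}) can be imposed at no cost.
However, the first theorem concerns an infinite network whose layer outputs
converge, while the objective (\ref{eq:train}) sees only the last layer. We show
that this difference changes the optimal rate. With bounded weights, accuracy
$\epsilon$ takes $\Theta(\log(1/\epsilon))$ coupled layers, but only
$\Theta(\sqrt{\log(1/\epsilon)})$ uncoupled ones.

\subsection{Related Works}

A coupling condition for unfolded hard thresholding with shared weights was
derived in~\cite{xin}. For coupled networks that converge to the Lasso solution,
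\cite{ablin} showed further that the deep layers approach ISTA steps. Expositions
of the results of~\cite{chen} can be found in~\cite{scarlett,melnyk}, and the
necessity of coupling is still used to justify architectural
choices~\cite{porras}.

Linear upper bounds are known for several variants of
LISTA~\cite{alista,wu,aberdam}. The closest lower bound is due to Liu, Chen, Wang
and Yin~\cite{alista}. They proved that a coupled network converges at best
linearly, provided that it never produces a false positive and that certain
principal submatrices of $I-W_1^kA$ have singular values bounded away from zero.
Their bound holds with high probability for a random signal. Ours concerns the
worst-case and expected errors. It replaces both provisos by a bound on the
weights, and it also treats uncoupled networks. A superlinear rate was obtained
in~\cite{hyper} for a network with momentum and support selection. There the
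parameters are chosen separately for each instance, and the nonzero entries of
$x^\ast$ are bounded away from zero. Our superlinear rate uses none of these
changes.

ReLU networks of unrestricted width can represent any continuous piecewise linear
decoder~\cite{arora}, and two hidden layers suffice for stable approximate sparse
recovery~\cite{bamberger}. These results do not transfer to (\ref{eq:lista}),
which has width $n$ and no biases. Indeed, (\ref{eq:lista}) is linear near $b=0$,
so it is never exact on all bounded sparse signals at finite depth.

Our construction borrows two known ideas. The use of the neurons of a narrow
network as registers comes from~\cite{hanin,kidger}. Decoding sparse vectors by
medians is standard in sketching~\cite{charikar,iwen}. A quadratic gain from
depth also occurs in ReLU approximation theory~\cite{yarotsky}, where it comes
from bit extraction. The mechanism here is different.

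\subsection{Motivations and Contributions}

We address three questions.
\begin{itemize}
\item Can a coupled network beat the linear rate by using false positives,
  support selection or layer-dependent weights?
\item What is the best rate of the original network (\ref{eq:lista}), and does
  coupling preserve it?
\item Do the hidden layers of an optimal network behave like the iterates of an
  algorithm?
\end{itemize}

\textbf{Our Contributions:} we answer all three for networks with bounded
weights, the setting of the necessary condition in~\cite{chen}.
\begin{itemize}
\item We prove one lower bound that covers all such networks. It gives
  $\exp(-O(K))$ for coupled networks and for networks whose layer outputs
  converge, and $\exp(-O(K^2))$ in general.
\item We construct uncoupled networks with error $\exp(-\Omega(K^2))$ plus a term
  proportional to the noise. Any weight bound greater than $1$ suffices. For
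  incoherent binary dictionaries, the constants are polynomial in the dimension.
\item We deduce the optimal rates with and without coupling, for both the
  worst-case error and the objective (\ref{eq:train}). We also show that the
  faster rate forces many hidden layers to be exponentially degenerate.
\end{itemize}
These are Theorems~\ref{thm:lower}, \ref{thm:upper} and~\ref{thm:price}. Complete
proofs are in the supplementary material.

\section{Algorithm Description}

We first fix the classes of signals and networks, and then describe the network
that attains the faster rate.

\subsection{Bounded Networks and Their Hidden Layers}

\begin{assume}[Signals and noise, as in~\cite{chen}]
\label{as:signal}
For some $B>0$, $s\ge2$ and $\sigma\ge0$,
\[
(x^\ast,\varepsilon)\in\X(B,s,\sigma)\triangleq
\big\{(x^\ast,\varepsilon):\ \|x^\ast\|_\infty\le B,\ \|x^\ast\|_0\le s,\
\|\varepsilon\|_1\le\sigma\big\}.
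\]
\end{assume}

For $\Lambda\ge1$, a network is \emph{$\Lambda$-bounded} if
$\|W_1^k\|_2\le\Lambda$ and $\|W_2^k\|_2\le\Lambda$ for all $k$. We write
$x^k(x^\ast)$ for the state $x^k$ on the noiseless input $b=Ax^\ast$. The
\emph{worst-case error} of a $K$-layer network is
\[
E=\sup_{(x^\ast,0)\in\X(B,s,0)}\|x^K(x^\ast)-x^\ast\|_2 .
\]

Our lower bound allows $\eta_{\theta^k}$ to be replaced by any map
$\psi_k:\R^n\to\R^n$ such that
\begin{equation}
\label{eq:rule}
\psi_k(v)=0\ \text{ if }\|v\|_\infty\le\theta^k,\qquad
\|\psi_k(v)-v\|_\infty\le\theta^k,\qquad \|\psi_k(v)\|_2\le\|v\|_2 .
\end{equation}
Soft and hard thresholding satisfy (\ref{eq:rule}). So does the support selection
operator of~\cite{chen}, which hard-thresholds a prescribed number of the largest
entries and soft-thresholds the others.

To measure how much a hidden state resembles the signal, let $e_1,\dots,e_n$ be
the standard basis and put
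\begin{equation}
\label{eq:response}
X_j=\frac1B\big[x^j(Be_1),\dots,x^j(Be_n)\big]\in\R^{n\times n},\qquad
\gamma_j=\text{the smallest singular value of }X_j .
\end{equation}
If $x^j$ is an accurate estimate of $x^\ast$, then $X_j$ is close to $I$ and
$\gamma_j$ is close to $1$.

\subsection{LISTA with Delayed Amplification}
\label{sec:da}

\begin{assume}[Identifiability]
\label{as:spark}
The kernel of $A$ contains no nonzero $2s$-sparse vector, and $A$ has rank at
least $9$.
\end{assume}

The first condition is necessary for any recovery method. The second supplies
working memory. Choose a set $V$ of nine indices such that the columns $A_V$ are
independent, and let $J$ be its complement. Since $x_V^\ast$ is a linear function
of $Ax^\ast$ and $x_J^\ast$, the coordinates in $V$ are free for other uses until
the end.

The network evaluates decoders of the following type.

\begin{definition}
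\label{def:chain}
A \emph{median chain} is a function $\phi:\R^m\to\R$ of the form
\[
y_0=0,\qquad y_p=\med(u_{p,1},\dots,u_{p,d_p})\quad(1\le p\le\bar p),\qquad
\phi(b)=y_{\bar p},
\]
where each $d_p$ is odd and each argument $u_{p,q}$ is either $y_{p-1}$ or a
linear form $\ell^Tb$. Its \emph{size} is $\sum_pd_p^2$. It has \emph{gain}
$\Gamma\ge1$ if all its forms satisfy $\|\ell\|_2\le\Gamma$.
\end{definition}

A median chain is odd, positively homogeneous and $\Gamma$-Lipschitz. Under
Assumption~\ref{as:spark} there are median chains $\phi_i$ with
$\phi_i(Ax^\ast)=x_i^\ast$ for all $s$-sparse $x^\ast$ (Lemma~\ref{lem:chain}).
Fix $R\ge1$. For $\tau>0$, define the state $Z(\tau)\in\R^n$ by
\begin{equation}
\label{eq:state}
Z(\tau)_i=\frac1R\,\eta_\tau\big(\phi_i(b)\big)\quad(i\in J),\qquad Z(\tau)_V=0 .
\end{equation}
It holds the answer to within $\tau$, scaled down by $R$.

The main step (Lemma~\ref{lem:block}) is a block of LISTA layers that maps
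$Z(R\tau)$ exactly to $Z(\tau)$. \emph{Neither its depth nor the bound on its
weights depends on $R$.} The scaling in (\ref{eq:state}) is what makes this
possible. The two states differ by at most $\tau$ in each entry, so the
correction is no larger than the thresholds that the block uses.

The network has three stages, with $R=\Lambda^{\lfloor K/2\rfloor}$.
\begin{enumerate}
\item Apply $\Theta(K)$ blocks. Each improves the accuracy by the factor $R$.
\item Apply $\lfloor K/2\rfloor$ layers $x\mapsto\Lambda x$, which remove the
  factor $1/R$.
\item Fill in the remaining coordinates by $x_V=A_V^+(b-A_Jx_J)$.
\end{enumerate}
Every block gains the factor $R$, but the amplification by $R$ is performed only
once. The total gain is $R^{\Theta(K)}=\Lambda^{\Theta(K^2)}$.

\paragraph{Algorithm abbreviations}
Following~\cite{chen}, \emph{LISTA-CP} is (\ref{eq:lista}) with (\ref{eq:cp}) in
every layer, and \emph{LISTA-CPSS} adds support selection. We call the network
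above \emph{LISTA-DA}, for delayed amplification. It is a particular choice of
parameters in (\ref{eq:lista}).

\section{Convergence Analysis}

We begin with the lower bound. It requires nothing of $A$ beyond $m<n$ and the
normalization of its columns.

\begin{theorem}[Lower bound]
\label{thm:lower}
Consider a $\Lambda$-bounded $K$-layer network whose thresholding maps satisfy
(\ref{eq:rule}). For $1\le j\le K$, let $\kappa_j=1$ if (\ref{eq:cp}) holds for
all $j\le k<K$, and let
\[
\kappa_j=\min\big\{\Lambda^{K-j},\ \max(1,2/\gamma_j)\big\}
\]
otherwise, with $2/0=\infty$. Then
\begin{equation}
\label{eq:master}
E\ \ge\ \frac{B}{\sqrt n}\,(6n\Lambda)^{-K}\prod_{j=1}^K\kappa_j^{-1}.
\end{equation}
In particular:
\begin{enumerate}
\item[(a)] Every such network has
  $E\ge Bn^{-1/2}(6n\Lambda)^{-K}\Lambda^{-K(K-1)/2}$.
\item[(b)] LISTA-CP and LISTA-CPSS have $E\ge Bn^{-1/2}(6n\Lambda)^{-K}$.
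\item[(c)] If an infinite $\Lambda$-bounded network satisfies
  $x^k(Be_i)\to Be_i$ for every $i$, then there is $c>0$ such that, for every
  $K$, its first $K$ layers have $E\ge Bn^{-1/2}e^{-cK}$.
\end{enumerate}
\end{theorem}

\textbf{Discussion:} Part (c) applies to every network that meets the hypotheses
of~\cite[Theorem~1]{chen}. That theorem bounds only $W_2^k$, but its conclusion
shows that $W_1^kA$ is bounded too. Replacing $W_1^k$ by $W_1^kAA^+$ then gives a
bounded network with the same noiseless outputs. So the hypotheses that force
coupling also rule out any rate faster than linear.

Part (b) should be compared with the upper bound of~\cite{chen}. With $W_i$ and
$A_j$ denoting columns, let
\[
\tilde\mu=\min\Big\{\max_{i\ne j}|W_i^TA_j| :\ W\in\R^{m\times n},\
W_i^TA_i=1\text{ for all }i\Big\}
\]
be the generalized mutual coherence. By~\cite[Theorem~2 and its proof]{chen}, if
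$(2s-1)\tilde\mu<1$, then there are a matrix $W$ and thresholds for which
LISTA-CP with $W_1^k=W^T$ satisfies
\begin{equation}
\label{eq:chen}
E\le sB\big((2s-1)\tilde\mu\big)^K .
\end{equation}
This network is $\Lambda_A$-bounded, where
$\Lambda_A=\max(2,\|W\|_2,\|I-W^TA\|_2)$. If $(2s-1)\tilde\mu\le n^{-\Omega(1)}$
and $\Lambda_A\le\Lambda\le n^{O(1)}$, the exponents in (b) and (\ref{eq:chen})
are both of order $K\log n$. In that regime, no training of a $\Lambda$-bounded
coupled network improves the exponent in (\ref{eq:chen}) by more than a constant
factor.

The next theorem shows that the quadratic exponent in part (a) is attained.

\begin{theorem}[Convergence of LISTA-DA]
\label{thm:upper}
Let Assumptions~\ref{as:signal} and~\ref{as:spark} hold, and let $\Lambda>1$.
There are constants $C=C(A,s)$ and $G=G(A,s,\Lambda)$, with $G$ nonincreasing in
$\Lambda$, such that for every $K\ge8G$ some $\Lambda$-bounded $K$-layer network
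(\ref{eq:lista}) satisfies
\begin{equation}
\label{eq:upper}
\|x^K-x^\ast\|_2\le C\Big(B\,\Lambda^{-K^2/(12G)}+\sigma\Big)
\qquad\text{for all }(x^\ast,\varepsilon)\in\X(B,s,\sigma).
\end{equation}
Suppose in addition that $\Lambda\ge2$, that $\sqrt\Delta A$ is a $0/1$ matrix
with $\Delta$ ones per column, and that $(2s-1)\mu<1$, where
$\mu=\max_{i\ne j}|A_i^TA_j|$. Then one can take $G=O(n\Delta^2\log n)$ and
$C=n^{O(1)}$, with absolute implied constants.
\end{theorem}

\textbf{Discussion:} The noise constant in (\ref{eq:upper}) does not grow with
$K$, although the second stage amplifies by $\Lambda^{\lfloor K/2\rfloor}$. The
error therefore reaches $O(\sigma)$ after $O(\sqrt{\log(B/\sigma)})$ layers as
$\sigma\to0$. The binary case includes the matrices of DeVore~\cite{devore}.

The condition $1<\Lambda<\infty$ cannot be dropped at either end. For
$\Lambda=1$, Theorem~\ref{thm:lower}(a) is a linear lower bound. Letting
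$\Lambda\to\infty$ in (\ref{eq:upper}) shows that, without a weight bound, the
infimum of $E$ is zero at a fixed depth. For $\Lambda\ge2$, the exponents in both
theorems are of order $K^2\log\Lambda$.

To treat the objective (\ref{eq:train}), call a distribution on $\X(B,s,0)$
\emph{nondegenerate} if, for every index set $S$ of size $s$, the law of $x^\ast$
dominates a positive multiple of the uniform distribution on the cube
$\{x:\ \mathrm{support}(x)\subseteq S,\ \|x\|_\infty\le B\}$. An example is a
uniformly random support of size $s$ with independent uniform entries in
$[-B,B]$.

\begin{theorem}[The price of coupling]
\label{thm:price}
Let $(2s-1)\tilde\mu<1$, let $A$ have rank at least $9$, and fix
$\Lambda\ge\Lambda_A$. The following statements hold for $\Lambda$-bounded
$K$-layer networks as $K\to\infty$.
\begin{enumerate}
\item[(a)] The infimum of $E$ is $\exp(-\Theta(K))$ over LISTA-CP and over
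  LISTA-CPSS. Over LISTA it is $\exp(-\Theta(K^2))$.
\item[(b)] For any nondegenerate distribution, the optimal value of
  (\ref{eq:train}) is $\exp(-\Theta(K))$ over LISTA-CP and $\exp(-\Theta(K^2))$
  over LISTA.
\item[(c)] If a sequence of LISTA networks has worst-case error, or loss
  (\ref{eq:train}) for a nondegenerate distribution, at most
  $\exp(-\Omega(K^2))$, then $\Omega(K)$ of their hidden layers have
  $\gamma_j\le\exp(-\Omega(K))$.
\end{enumerate}
\end{theorem}

By (b), bounded minimizers of (\ref{eq:train}) are not coupled once $K$ is large.
By (c), they also do not refine an estimate of $x^\ast$ from layer to layer: in a
constant fraction of their layers, $X_j$ is exponentially close to a singular
matrix. The degenerate hidden states of LISTA-DA are thus unavoidable at the
optimal rate.

\section{Scope of the Results}

Like (\ref{eq:chen}), Theorem~\ref{thm:upper} is an existence result in exact
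arithmetic. We report no experiments, and we do not claim that gradient training
finds LISTA-DA. The constant $G$ is large, so the separation is consistent with
the observation in~\cite{chen} that coupling does no harm at $K=16$. For a
general dictionary our proof gives $G=O\big(nm^2\binom ns\big)$ times a factor
that is logarithmic in $n$, in $\binom ns$ and in the conditioning of $A$. We do
not know whether $G$ can be made polynomial in both $n$ and $s$ for Gaussian
dictionaries.

Theorem~\ref{thm:lower} holds at every depth. It uses two features of the model
in~\cite{chen}: the set $\X(B,s,0)$ contains signals of arbitrarily small
amplitude, and each layer has one threshold, which does not depend on the input.
It does not cover the input-dependent thresholds of~\cite{hyper}.

\section{Conclusions}

We determined the optimal rates of unfolded ISTA with bounded weights. The linear
rate is optimal if the weights are coupled, or if the layer outputs are required
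to converge. If only the last layer is judged, the optimal error exponent is
quadratic in the depth. Weight coupling therefore squares the number of layers
needed for high accuracy, up to constant factors.

\newpage
\appendix
\begin{center}
{\Large\textbf{The Price of Weight Coupling in Unfolded ISTA\\[2pt]
(Supplementary Material)}}
\end{center}

\paragraph{Some notation}
For an index set $S$, $x_S$ is the corresponding subvector, $A_S$ is the
corresponding set of columns, and $A_S^+$ is its pseudoinverse. We write
$v_+=\max(v,0)$ and $\clip(v)=\max(-1,\min(1,v))=v-\eta_1(v)$. We often use
\begin{equation}
\label{eq:eta}
\eta_{t\theta}(tv)=t\,\eta_\theta(v)\quad(t>0),\qquad
\eta_\theta\circ\eta_{\theta'}=\eta_{\theta+\theta'} .
\end{equation}
A matrix with $n$ columns of $\ell_2$ norm at most $T$ has spectral norm at most
$\sqrt n\,T$. In particular, $\|A\|_2\le\sqrt n$.

\section{Proof of Theorem~\ref{thm:lower}}

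On a small enough signal, a threshold erases the whole state, and the remaining
layers must recover the signal by themselves. We show that this limits how much
those layers can amplify a perturbation, and then apply this fact at a decreasing
sequence of amplitudes.

\begin{proof}
All inputs in this proof are noiseless.

\paragraph{Step 1: unrolling the last layers.}
Let $v^k=W_1^kb+W_2^kx^k$ and $\xi^k=v^k-x^{k+1}$. By (\ref{eq:rule}),
$\|\xi^k\|_2\le\sqrt n\,\theta^k$. Define
\[
P_K=I,\quad Q_K=0,\qquad P_j=P_{j+1}W_2^j,\quad Q_j=Q_{j+1}+P_{j+1}W_1^j,
\qquad U_j=I-Q_jA .
\]
Backward induction on $j$ gives
$x^K=P_jx^j+Q_jb-\sum_{k=j}^{K-1}P_{k+1}\xi^k$. Hence, for all
$(x^\ast,0)\in\X(B,s,0)$ and $0\le j\le K$,
\begin{equation}
\label{eq:T}
\|P_jx^j(x^\ast)-U_jx^\ast\|_2\le T_j\triangleq
E+\sqrt n\sum_{k=j}^{K-1}\theta^k\|P_{k+1}\|_2 .
\end{equation}
Note that $T_K=E$. Also $\|U_j\|_2\ge1$, because $U_j$ is the identity on
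$\ker A\ne\{0\}$.

\paragraph{Step 2: silent states limit amplification.}
For $0\le\rho\le B$, call an index $j\in\{0,\dots,K\}$ \emph{$\rho$-silent} if
$x^j(re_i)=0$ for all $i$ and all $0\le r\le\rho$. The index $0$ is $B$-silent.
If $j$ is $\rho$-silent, then (\ref{eq:T}) with $x^\ast=\rho e_i$,
$i=1,\dots,n$, gives
\begin{equation}
\label{eq:U}
\rho\|U_j\|_2\le\sqrt n\,T_j .
\end{equation}
We claim that every $\rho$-silent index $j\ge1$ satisfies
\begin{equation}
\label{eq:P}
\rho\|P_j\|_2\le\kappa_j\sqrt n\,T_j .
\end{equation}
We check each possible value of $\kappa_j$.
\begin{itemize}
\item Suppose that (\ref{eq:cp}) holds for all $k\ge j$. We have $U_K=P_K$ and
  $U_k=U_{k+1}-P_{k+1}W_1^kA$, so backward induction gives $U_j=P_j$. Then
  (\ref{eq:U}) is (\ref{eq:P}) with constant $1$.
\item In general, $\|P_j\|_2\le\Lambda^{K-j}\le\Lambda^{K-j}\|U_j\|_2$. This
  gives (\ref{eq:P}) with constant $\Lambda^{K-j}$.
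\item Taking $x^\ast=Be_i$ in (\ref{eq:T}) gives
  $B\|P_jX_j-U_j\|_2\le\sqrt n\,T_j$. With (\ref{eq:U}) and $\rho\le B$, we get
  $\rho\gamma_j\|P_j\|_2\le\rho\|P_jX_j\|_2\le2\sqrt n\,T_j$. If $\gamma_j>0$,
  this gives (\ref{eq:P}) with constant $2/\gamma_j$.
\end{itemize}

\paragraph{Step 3: a chain of silent states.}
Put $L=2\Lambda$. Suppose that $x^\ast=re_i$, so that $\|b\|_2=r$, and that
$x^j=0$. Then $\|v^j\|_2\le\Lambda r$ and
$\|v^{k+1}\|_2\le\Lambda r+\Lambda\|v^k\|_2$. By induction,
$\|v^k\|_2\le L^{k+1-j}r$ for $k\ge j$. The first property in (\ref{eq:rule}) now
shows that, for $j\le k<K$,
\begin{equation}
\label{eq:propagate}
j\text{ is $\rho$-silent}\quad\Longrightarrow\quad
k+1\text{ is }\min\big(\rho,\ \theta^kL^{-(k+1-j)}\big)\text{-silent}.
\end{equation}
Let $\rho_0=B$, and let $j_0$ be the largest $\rho_0$-silent index. Suppose that
$j_a$ is the largest $\rho_a$-silent index and that $j_a<K$. Put
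\begin{equation}
\label{eq:rho}
\rho_{a+1}=\max_{j_a\le k<K}\theta^kL^{-(k+1-j_a)} .
\end{equation}
By (\ref{eq:propagate}), some index larger than $j_a$ is
$\min(\rho_a,\rho_{a+1})$-silent. The maximality of $j_a$ forces
$\rho_{a+1}<\rho_a$. Hence the largest $\rho_{a+1}$-silent index $j_{a+1}$
exceeds $j_a$. We obtain a chain $j_0<j_1<\cdots$ that ends at $K$.

\paragraph{Step 4: the bound along the chain.}
Write $j=j_a$, $j'=j_{a+1}$ and $\rho'=\rho_{a+1}$. For $j\le k<j'$, we have
$\theta^k\le\rho'L^{k+1-j}$ by (\ref{eq:rho}), and
$\|P_{k+1}\|_2\le\|P_{j'}\|_2\,\Lambda^{j'-k-1}$. Therefore, by (\ref{eq:P}),
\[
T_j-T_{j'}\le\sqrt n\,\rho'\|P_{j'}\|_2\,L^{j'-j}\sum_{k=j}^{j'-1}2^{-(j'-k-1)}
\le2n\kappa_{j'}L^{j'-j}\,T_{j'} .
\]
Thus
$T_j\le3n\kappa_{j'}L^{j'-j}T_{j'}\le\kappa_{j'}(6n\Lambda)^{j'-j}T_{j'}$. We
multiply these inequalities along the chain, use $\kappa_j\ge1$, and apply
(\ref{eq:U}) at $j_0$:
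\[
B\le B\|U_{j_0}\|_2\le\sqrt n\,T_{j_0}
\le\sqrt n\,(6n\Lambda)^K\Big(\prod_{j=1}^K\kappa_j\Big)E .
\]
This proves (\ref{eq:master}).

\paragraph{Step 5: the three consequences.}
Part (a) follows from $\kappa_j\le\Lambda^{K-j}$, and part (b) from $\kappa_j=1$.
In part (c), $X_j\to I$, so there is $k_0$ such that $\gamma_j\ge1/2$ for all
$j>k_0$. Then $\prod_j\kappa_j\le\Lambda^{k_0K}4^K$, and we can take
$c=\log(24n\Lambda^{k_0+1})$.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}

We need two lemmas. The first constructs the decoders, and the second constructs
the block described in Section~\ref{sec:da}.

\begin{lemma}
\label{lem:chain}
Under Assumption~\ref{as:spark}, there are median chains $\phi_1,\dots,\phi_n$ of
size at most $16m^2\binom ns$ such that $\phi_i(Ax^\ast)=x_i^\ast$ for every
$s$-sparse $x^\ast$. For the binary dictionaries of Theorem~\ref{thm:upper}, they
can be chosen with size at most $4\Delta^2$ and gain $\sqrt\Delta$.
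\end{lemma}

\begin{proof}
By Assumption~\ref{as:spark}, there is $C_A$ such that
$\|z\|_\infty\le C_A\|Az\|_\infty$ for all $2s$-sparse $z$. For $|S|=s$, let
$z^S\in\R^n$ equal $A_S^+b$ on $S$ and $0$ elsewhere, and let $r^S=b-Az^S$. Both
are linear in $b$. The smallest and largest of the $2m$ linear forms
$z_i^S\pm C_Ar_l^S$, $1\le l\le m$, are the endpoints of
\[
\mathcal I_S=\big[z_i^S-C_A\|r^S\|_\infty,\ z_i^S+C_A\|r^S\|_\infty\big].
\]
The median of these $2m$ forms and $2m-1$ copies of a number $y$ is the point of
$\mathcal I_S$ nearest to $y$. Let $\phi_i$ start from $0$ and perform this
projection once for each $S$, in any order. Its size is $(4m-1)^2\binom ns$.

Let $b=Ax^\ast$. Then $r^S=A(x^\ast-z^S)$ and $x^\ast-z^S$ is $2s$-sparse, so
$x_i^\ast\in\mathcal I_S$ for every $S$. If $S$ contains the support of $x^\ast$,
then $\mathcal I_S=\{x_i^\ast\}$. The chain therefore reaches $x_i^\ast$ and
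stays there.

In the binary case, two columns have at most $\lambda=\mu\Delta$ nonzero rows in
common. Here $\lambda$ is an integer and $(2s-1)\lambda+1\le\Delta$. Choose
$(2s-1)\lambda+1$ rows $l$ in the support of column $i$. Let $\phi_i$ be the
median of the corresponding forms $\sqrt\Delta\,b_l$ and $\lambda$ copies of the
zero form. There are $2s\lambda+1\le2\Delta$ arguments. Each nonzero entry
$x_j^\ast$ with $j\ne i$ affects at most $\lambda$ of them. If $x_i^\ast=0$, at
most $s\lambda$ arguments differ from $x_i^\ast$. If $x_i^\ast\ne0$, at most
$(s-1)\lambda+\lambda=s\lambda$ do. In both cases the median is $x_i^\ast$.
\end{proof}

\begin{lemma}
\label{lem:block}
Let $\phi_i$, $i\in J$, be median chains of size at most $N$ and gain $\Gamma$.
For every $R\ge1$ and $\tau>0$, there is a sequence of at most $21nN$ layers of
the form (\ref{eq:lista}) that maps the state $Z(R\tau)$ to $Z(\tau)$ for every
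$b\in\R^m$. All its weight matrices have norm at most
$\Lambda_0=C_0\,n(nN+\Gamma)$, where $C_0\ge1$ is an absolute constant.
\end{lemma}

There are two difficulties. The network has no biases, and each threshold shrinks
all the stored coordinates. We handle both by first computing the sign of
$\phi_i(b)$. This sign serves as a bias, and it lets us add in advance what later
thresholds will subtract.

\begin{proof}
By (\ref{eq:eta}) and the homogeneity of $\phi_i$, it suffices to treat $\tau=1$.
The general case follows by multiplying all thresholds by $\tau$. Write
$\eta=\eta_1$ and $H=20N$, and define the odd function
\[
\chi(v)=\eta(2v)-2\eta(v)=
\begin{cases}
0, & |v|\le1/2,\\
\sign(v)\,(2|v|-1), & 1/2\le|v|\le1,\\
\sign(v), & |v|\ge1 .
\end{cases}
\]

\paragraph{Step 1: rounds and registers.}
Seven coordinates of $V$ are \emph{registers}, named
$w,a,\nu,z,\delta,g_1,g_2$. The other two are temporaries. A \emph{round} is a
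pair of layers. The first has threshold $1$. Its input to $\eta$ is $x_J$ on $J$,
and a linear function of $(x_V,b)$ on $V$. The second has threshold $0$. It
overwrites $x_V$ with a linear function of $(x_V,b)$, and it leaves $x_J$
unchanged except in Step~5.

A round thus applies $\eta$ once to each coordinate in $J$. In the temporaries it
can evaluate $\eta(f_1)$ and $\eta(f_2)$, for any linear functions $f_1,f_2$ of
the registers and $b$. In particular, it can evaluate one value of $\chi$. It can
then assign to each register a linear combination of $\eta(f_1)$, $\eta(f_2)$,
the entries of $b$, and the register values carried through the threshold. A
register $r$ is carried in one of three ways.
\begin{itemize}
\item \emph{With leakage:} $r\mapsto\eta(Hr)/H=\eta_{1/H}(r)$. This moves $r$
  toward $0$ by at most $1/H$.
\item \emph{By doubling,} used only for $\nu$: $\nu\mapsto\eta(2\nu)$. This is
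  exact if $\nu=\pm1$.
\item \emph{With a shift:} $r\mapsto\eta(r+H\nu)-(H-1)\eta(2\nu)$. This is exact
  if $\nu=\pm1$ and $|r|\le H-1$.
\end{itemize}
The last formula reuses the value $\eta(2\nu)$ from the coordinate of $\nu$, so
each register needs only its own coordinate.

\paragraph{Step 2: layout of the block.}
We treat the indices $i\in J$ one after another, using Steps 3--5. The treatment
of each index begins and ends with $x_V=0$. It takes a number of rounds that
depends only on the arities $d_p$ of $\phi_i$ and is at most $10N$. The total
leakage of a register during one treatment is therefore at most $10N/H=1/2$. Let
$D\le10nN$ be the total number of rounds. The block ends with the layer
$x\mapsto\eta_{D+1}(x)$, so it has $2D+1\le21nN$ layers.

Fix $i\in J$ and write $\phi=\phi_i(b)$. Let $\alpha\ge1$ be the number of rounds
of the block up to the end of the treatment of $i$, and put
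\[
M=R(1+\alpha)\ge2,\qquad \beta=(D-\alpha)+(D+1).
\]
Coordinate $i$ starts at $\eta_R(\phi)/R$. By (\ref{eq:eta}), it equals
$\eta_M(\phi)/R$ after the threshold of round $\alpha$. We will then add a number
$\Xi$ to it. The remaining thresholds sum to $\beta$, so we must arrange that
\begin{equation}
\label{eq:goal}
\eta_\beta\big(\eta_M(\phi)/R+\Xi\big)=\eta(\phi)/R .
\end{equation}
The coordinates in $V$ never read those in $J$, and all operations are odd. Hence
all register values, and $\Xi$, are odd functions of $b$.

\paragraph{Step 3: computing the sign.}
In this step $w$ and $a$ are carried with leakage, and the other registers are
zero. For $p=1,\dots,\bar p$ we do the following.
\begin{itemize}
\item For each $q=1,\dots,d_p$, use one round to add $\chi(\ell^Tb)$ to $a$ if
  $u_{p,q}=\ell^Tb$, or to add $\chi(2w)$ to $a$ if $u_{p,q}=y_{p-1}$.
\item Use one more round to set $w\leftarrow\chi(2a)$ and $a\leftarrow0$.
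\end{itemize}
This takes $\sum_p(d_p+1)\le2N$ rounds.

We claim that if $y_p\ge1$, then stage $p$ sets $w$ to $1$. The claim is vacuous
for $p=0$, since $y_0=0$. Let $p\ge1$ and $y_p\ge1$. Then at least $(d_p+1)/2$
arguments are at least $1$, and each of them contributes exactly $1$ to $a$. This
is clear for a linear form. For an argument $y_{p-1}\ge1$, the register $w$ was
set to $1$ by induction and is still at least $1/2$, so $\chi(2w)=1$. Every other
argument contributes at least $-1$. After leakage we have $a\ge1/2$, so
$\chi(2a)=1$. This proves the claim.

Let $w_0\in[-1,1]$ be the final value of $w$. By the claim and oddness,
\begin{equation}
\label{eq:sign}
w_0=\sign(\phi)\quad\text{whenever }|\phi|\ge1 .
\end{equation}
One further round sets $\nu\leftarrow\chi(4w_0)$. From then on, $\nu$ is carried
by doubling, $w$ is carried with leakage and not otherwise changed, and the other
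five registers are carried with a shift.

\paragraph{Step 4: exact evaluation when $w_0\ge1/4$.}
In this case $\nu=1$. We compute $\clip(\phi/M)$ exactly, using the identities
\[
f_+=H\,\eta(\nu+f/H)\ \ \text{for }|f|\le H,\qquad
|f|=f_++(-f)_+,\qquad \max(g,f)=g+(f-g)_+ .
\]
We also need a formula for the median $\bar u$ of $\bar u_1,\dots,\bar u_d$, with
$d$ odd. Let $F(v)=\sum_q|v-\bar u_q|$. Pairing the other points on opposite
sides of $\bar u$ shows that $F(v)\ge F(\bar u)+|v-\bar u|$. Hence both $v-F(v)$
and $-F(v)$ are maximized at $\bar u$, and
\begin{equation}
\label{eq:median}
\bar u=\max_q\big(\bar u_q-F(\bar u_q)\big)-\max_q\big(-F(\bar u_q)\big).
\end{equation}

For $p=1,\dots,\bar p$, suppose that $z=\clip(y_{p-1}/M)$ and $a=0$, as is true
for $p=1$. Put $d=d_p$ and $\bar u_q=\clip(u_{p,q}/M)$. Each $\bar u_q$ is either
$z$ or $\ell^Tb/M-\eta(\ell^Tb/M)$, so it needs at most one temporary. We run the
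following rounds.
\begin{enumerate}
\item Set $g_1,g_2\leftarrow-(2d+1)\nu$ (one round).
\item For $q=1,\dots,d$:
  \begin{itemize}
  \item for $q'=1,\dots,d$, set $\delta\leftarrow\bar u_q-\bar u_{q'}$ and then
    $a\leftarrow a+|\delta|$ (two rounds for each $q'$);
  \item set $\delta\leftarrow\bar u_q$ (one round);
  \item set $g_1\leftarrow\max(g_1,\delta-a)$, $g_2\leftarrow\max(g_2,-a)$ and
    $a\leftarrow0$ (one round).
  \end{itemize}
\item Set $z\leftarrow g_1-g_2$ (one round).
\end{enumerate}
Each round uses at most two temporaries. The five shifted registers are bounded
in magnitude by $2d+1\le H-1$, and the arguments of $(\cdot)_+$ by $4d+2\le H$.
So all carries and operations are exact. By (\ref{eq:median}), the new value of
$z$ is $\med(\bar u_1,\dots,\bar u_d)$. This equals $\clip(y_p/M)$, because a
nondecreasing function commutes with the median. After
$\sum_p(2d_p^2+2d_p+2)\le6N$ rounds, we have $z=\clip(\phi/M)$.

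The same rounds are executed when $|w_0|<1/4$. In that case we make no claim
about $z$ or $\nu$.

\paragraph{Step 5: the update.}
In the last round no register has to be carried, so four coordinates of $V$ can
be used to evaluate
\[
\zeta=\chi\Big(\frac\nu2+\frac{Mz-\nu}{2(M-1)}\Big),\qquad h=\chi(2w).
\]
Both lie in $[-1,1]$ for every $b$. The second layer of this round sets $x_V=0$
and adds
\[
\Xi=\frac{M-1}{R}\,\zeta+\beta h
\]
to coordinate $i$. Steps 3--5 take at most $8N+2\le10N$ rounds, as required in
Step~2.

We now verify (\ref{eq:goal}). Both sides are odd in $b$, so we may assume that
$w_0\ge0$. Then $\phi>-1$ by (\ref{eq:sign}), and there are three cases.
\begin{itemize}
\item \emph{$\phi\ge1$.} Here $w_0=1$, so $w\ge1/2$ and $h=1$. Step~4 gives
  $\nu=1$ and $Mz=\min(\phi,M)$. Since $\chi(1/2+t/2)=t$ for $0\le t\le1$, we get
  $\zeta=(\min(\phi,M)-1)/(M-1)$. Therefore
  \[
  \frac{\eta_M(\phi)}R+\Xi=\frac{\eta_M(\phi)+\min(\phi,M)-1}{R}+\beta
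  =\frac{\phi-1}{R}+\beta,
  \]
  and (\ref{eq:goal}) holds.
\item \emph{$|\phi|<1$ and $w_0\ge1/4$.} Step~4 gives $\nu=1$ and $Mz=\phi$.
  Since $M\ge2$, the argument of $\chi$ in $\zeta$ lies in $[-1/2,1/2]$. Thus
  $\zeta=0$ and $|\Xi|\le\beta$. As $\eta_M(\phi)=0$, both sides of
  (\ref{eq:goal}) vanish.
\item \emph{$|\phi|<1$ and $0\le w_0<1/4$.} Leakage does not increase $|w|$, so
  $h=0$. Hence $|\Xi|\le M/R=1+\alpha\le\beta$, and again both sides of
  (\ref{eq:goal}) vanish.
\end{itemize}

\paragraph{Step 6: the size of the weights.}
The number $R$ enters the weights only through $1/M$, $1/(M-1)$, $M/(M-1)$ and
$(M-1)/R$. The first three are at most $2$, and the last is at most $D+1$. The
other coefficients are bounded by absolute multiples of $\Gamma$, $H$ or
$\beta\le2D+1$. Every weight entry is therefore $O(nN+\Gamma)$, uniformly in $R$.
The matrices have at most $n$ rows and columns, which gives the bound
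$\Lambda_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take the chains of Lemma~\ref{lem:chain}, with size at most $N$ and gain
$\Gamma$. Put
\[
\omega=1+\sqrt n\,\|A_V^+\|_2,\qquad
q_0=\Big\lceil\frac{\log\max(\Lambda_0,\omega)}{\log\Lambda}\Big\rceil,\qquad
G=21nNq_0 .
\]
Then $G$ is nonincreasing in $\Lambda$.

\paragraph{Step 1: enforcing the weight bound.}
Consider a layer whose weights have norm at most $\Lambda^{q_0}$. Multiply its
weights and its threshold by $\Lambda^{1-q_0}$, and follow it with $q_0-1$ layers
$x\mapsto\Lambda x$ of threshold $0$. By (\ref{eq:eta}), these $q_0$ layers
compute the same map, and they are $\Lambda$-bounded. A block from
Lemma~\ref{lem:block} thus takes at most $G$ layers of a $\Lambda$-bounded
network. The linear read-out that keeps $x_J$ and sets $x_V=A_V^+(b-A_Jx_J)$ has
weights of norm at most $\omega$, so it takes $q_0\le G$ layers.

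\paragraph{Step 2: assembling the network.}
Let $K\ge8G$, and put
\[
R=\Lambda^{\lfloor K/2\rfloor},\qquad t=\Big\lfloor\frac K{2G}\Big\rfloor-1,
\qquad \tau_l=(B+\Gamma\sigma)R^{-l}\quad(0\le l\le t).
\]
For $(x^\ast,\varepsilon)\in\X(B,s,\sigma)$, the Lipschitz property gives
$|\phi_i(b)-x_i^\ast|\le\Gamma\|\varepsilon\|_2\le\Gamma\sigma$. Hence
$|\phi_i(b)|\le\tau_0$, and $Z(\tau_0)=0=x^0$.

Apply $t$ blocks to reach $Z(\tau_t)$. Then apply $\lfloor K/2\rfloor$ layers
$x\mapsto\Lambda x$, followed by the read-out. This uses at most
$(t+1)G+\lfloor K/2\rfloor\le K$ layers. We add identity layers to make the depth
exactly $K$.

\paragraph{Step 3: the error bound.}
For $i\in J$, the output is $x_i^K=\eta_{\tau_t}(\phi_i(b))$, so
\[
|x_i^K-x_i^\ast|\le\tau_t+\Gamma\sigma\le BR^{-t}+2\Gamma\sigma .
\]
Since $A_V^+A_V=I$, we have
$x_V^K-x_V^\ast=A_V^+\big(\varepsilon-A_J(x_J^K-x_J^\ast)\big)$. Therefore
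\[
\|x^K-x^\ast\|_2\le\omega\|x_J^K-x_J^\ast\|_2+\omega\sigma
\le\omega\sqrt n\,\big(BR^{-t}+3\Gamma\sigma\big).
\]
Finally, $t\ge K/(2G)-2\ge K/(4G)$ and $\lfloor K/2\rfloor\ge K/3$, so
$R^{-t}\le\Lambda^{-K^2/(12G)}$. This proves (\ref{eq:upper}) with
$C=3\omega\Gamma\sqrt n$.

\paragraph{Step 4: binary dictionaries.}
Here $N=4\Delta^2$, $\Gamma=\sqrt\Delta$ and $\Delta\le m<n$. The matrix
$\Delta A_V^TA_V$ is a nonsingular integer matrix, so
$\det(A_V^TA_V)\ge\Delta^{-9}$. The eigenvalues of $A_V^TA_V$ are at most $9$, so
$\|A_V^+\|_2^2\le9^8\Delta^9$. Hence $\omega$, $\Lambda_0$ and $C$ are all
$n^{O(1)}$. For $\Lambda\ge2$, this gives $q_0=O(\log n)$ and
$G=O(n\Delta^2\log n)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:price}}

\begin{proof}
Implied constants in this proof do not depend on $K$.

\paragraph{Step 1: proving (a).}
Let $W$ attain $\tilde\mu$. For $|S|\le2s$, the matrix $W_S^TA_S$ has unit
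diagonal and is strictly diagonally dominant, since $(2s-1)\tilde\mu<1$. So $A_S$
is injective, and Assumption~\ref{as:spark} holds. The rate for LISTA now follows
from Theorem~\ref{thm:lower}(a) and Theorem~\ref{thm:upper} with $\sigma=0$. The
rate for coupled networks follows from Theorem~\ref{thm:lower}(b) and
(\ref{eq:chen}), since LISTA-CP is the case of LISTA-CPSS in which no entries are
selected.

\paragraph{Step 2: proving (b).}
Consider a $\Lambda$-bounded network (\ref{eq:lista}) with loss
$\mathcal L=\mathbb E\|x^K-x^\ast\|_2^2$. Clearly $\mathcal L\le E^2$. Soft
thresholding is $1$-Lipschitz, so $x^K$ is $(2\Lambda)^K$-Lipschitz in $b$. Hence
the map $x^\ast\mapsto x^K(x^\ast)-x^\ast$ is Lipschitz with constant
$L_K=2\sqrt n\,(2\Lambda)^K$. It vanishes at $0$, so $E\le L_K\sqrt s\,B$.

By compactness, the error $E$ is attained at some $x^\circ$, supported in a set
$S$ of size $s$. Put $r=E/(2\sqrt s\,L_K)\le B/2$. The error is at least $E/2$ at
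every $x^\ast$ supported in $S$ with $\|x^\ast-x^\circ\|_\infty\le r$. These
points fill at least a fraction $(r/(2B))^s$ of the cube indexed by $S$. By
nondegeneracy, there is $\pi>0$, depending only on the distribution, such that
\[
\mathcal L\ge\pi\,\frac{E^2}4\Big(\frac{E}{4\sqrt s\,BL_K}\Big)^s .
\]
Thus, uniformly over these networks,
\begin{equation}
\label{eq:compare}
2\log(1/E)\le\log(1/\mathcal L)\le(s+2)\log(1/E)+O(K).
\end{equation}
Part (b) follows from (\ref{eq:compare}) and part (a).

\paragraph{Step 3: proving (c).}
By (\ref{eq:compare}), either hypothesis gives $E\le e^{-cK^2}$ for some $c>0$
and all large $K$. By (\ref{eq:master}), for large $K$,
\[
\sum_{j=1}^K\log\kappa_j\ge cK^2-O(K)\ge\tfrac34cK^2 .
\]
The indices with $\log\kappa_j\le cK/4$ contribute at most $cK^2/4$ to this sum,
and every index contributes at most $K\log\Lambda$. So at least
$cK/(2\log\Lambda)$ indices have $\kappa_j>e^{cK/4}$. For each of them, $j<K$,
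and the definition of $\kappa_j$ gives $\gamma_j<2e^{-cK/4}$.
\end{proof}

\end{document}
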